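# Polynomial lag in indivisible transport with changing costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study successive cohorts in a transport problem with $n$ origins, $n$ destinations and unit margins. Each cohort has its own continuous plan and must receive an integer plan that is never revised. The pooled continuous plan can be rounded with entrywise error below one at every date. We show that irrevocable assignments can force polynomial error, even when all cohorts are known in advance. For every large $n$, there is a periodic sequence of plans for which every integer schedule falls behind on some connection by $\Omega(n^{1/5}/\log^{5/2}n)$ within $n^4$ cohorts. The schedule may use any connection at any date. For suitable quadratic weights, the second-order value bound for replicated transport therefore loses a polynomial factor. Conversely, every sequence of $T$ plans has a schedule with error $O(n^{1/3}\log^3(2nT))$, improving on the square-root bound from vector balancing at polynomial horizons. The exact exponent, between $1/5$ and $1/3$, remains open.

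## 1 Introduction

The paper [1] compares continuous and integer quadratic transport under population replication. Its Proposition 6 shows that indivisibility costs little: for $q$ copies of the population, dependent rounding gives a feasible plan within one unit of the continuous plan in every entry. Each $q$ is rounded separately, so an additional cohort may force earlier units to move. What does indivisibility cost when cohorts face different costs and their assignments are final?

With a single origin it costs less than one unit per connection, by Tijdeman's chairman assignment theorem [2]. With identical cohorts, a classical halving argument gives an error logarithmic in the horizon. We show that two margins and changing cohorts together produce polynomial error. For unit margins and horizon $n^4$, the worst-case error lies between $n^{1/5}$ and $n^{1/3}$, up to logarithmic factors. The lower bound applies to schedules with complete knowledge of the future.

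The same problem is known in packet switching as tracking a fluid policy without speedup [3]. Rosenblum, Goemans and Tarokh [4, 5] give an online schedule with backlog $O(n^2)$ at every horizon. They also prove a linear lower bound for the total backlog of an input port, which relies on the scheduler not knowing the future. Our bound concerns a single connection and offline schedules, and we know of no earlier polynomial lower bound in that setting. For polynomial horizons, the best earlier upper bound we know is $n^{1/2}$ times logarithmic factors, obtained directly from Banaszczyk's theorem [6].

Several ingredients are established. The layered paths below adapt a construction of Bodwin and Hoppenworth [7], whose discrepancy was studied in [8]. Ordering the steps by reversed binary digits is an idea from digital geometry [9]. The spectral and volume estimates follow Chazelle and Lvov [10] and Lovász, Spencer and Vesztergombi [11]. The upper bound combines dependent rounding [12] with short cycles, as in [13].

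A path system of large discrepancy does not by itself give a lower bound, because a schedule can splice paths or use connections at other dates. The new step is a slowly changing cost that makes such deviations rare in every schedule with small error. For the upper bound, the new step extracts whole assignments from a partly rounded buffer, so that long cycles never have to be rounded.

Section 2 gives the model. Section 3 constructs the network, and Section 4 proves the lower bound. Section 5 proves the upper bound. Section 6 determines the exact exponent in terms of the number of units that move. Appendix A treats identical cohorts.

## 2 Cohort schedules and prefix rounding

Let $P$ be the set of doubly stochastic $n\times n$ matrices, $n\ge2$, and let $P_1$ be the set of permutation matrices. Given plans $x^1,\dots,x^T\in P$, a *schedule* is any sequence $z^1,\dots,z^T\in P_1$. Its cumulative errors are

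$$y^q=\sum_{s\le q}(z^s-x^s),\qquad y^0=0. \tag{1}$$

All row and column sums of $y^q$ vanish. Norms of matrices are entrywise. The *lag* of the schedule is $\max_q\|y^q\|_\infty$. We write $c_0$ and $C$ for positive absolute constants, whose values may change between statements.

**Lemma 1 (Classical prefix rounding).** *Let $v_1,\dots,v_N\in\mathbb R^d$ have Euclidean norm at most $M$, and let $p\in[0,1]^N$. There is $\varepsilon\in\{0,1\}^N$ such that*

$$\max_{k\le N}\Big\|\sum_{i\le k}(\varepsilon_i-p_i)v_i\Big\|_\infty\le CM\sqrt{\log(2dN)}. \tag{2}$$

*Proof.* Banaszczyk's theorem [6] gives signs for which every signed prefix sum has sup norm at most $CM\sqrt{\log(2dN)}$. Suppose $p\in2^{-j}\mathbb Z^N$. Apply the theorem to the subsequence on which $2^jp_i$ is odd, and move these coordinates by $\pm2^{-j}$ accordingly. The result lies in $[0,1]^N\cap2^{1-j}\mathbb Z^N$. Iterating gives (2), since the errors form a geometric series [11]. A limit handles general $p$. □

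## 3 A network that discourages deviations

Let $L=2^\ell$ be sufficiently large, and put

$$W=\big\lceil L^{1/2}\ell^{-5/2}\big\rceil,\qquad K=64\ell^2W,\qquad m=WL^2. \tag{3}$$

Then $W\le2L^{1/2}\ell^{-5/2}$ and $K\le L$. Let $n\ge512L^{5/2}$. We define a directed graph on $\{1,\dots,n\}$, identifying an arc from $i$ to $j$ with the matrix entry $(i,j)$.

The graph contains $K$ grids. Grid $\alpha$ has vertices $(\alpha,a,j)$, with layer $0\le a\le L$ and height $0\le j<2L$. It has *level* arcs $(\alpha,a,j)\to(\alpha,a+1,j)$ and *rising* arcs $(\alpha,a,j)\to(\alpha,a+1,j+1)$ whenever both ends exist. All grids share one return path,

$$v_{2L-1}\to\cdots\to v_1\to v_0\to u_0\to u_1\to\cdots\to u_{L-1}.$$

Add the arcs $u_j\to(\alpha,0,j)$ for $j<L$ and $(\alpha,L,j)\to v_j$ for $j<2L$. This uses at most $4KL^2\le n$ vertices and at most $3n$ arcs. Any remaining vertices are isolated.

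Call a permutation *admissible* if it uses only arcs and diagonal entries. Every directed cycle passes through $u_0$. An admissible permutation is therefore the identity or a single cycle, which we call a *route*. A route is determined by its grid $\alpha$, its entry height $j<L$, and the set $S\subseteq\{0,\dots,L-1\}$ of layers from which it rises. It leaves the grid at height $j+|S|$.

Let $\beta(a)$ be the number obtained by reversing the $\ell$ binary digits of $a$, and set

$$S_k=\{a:\beta(a)<k\},\qquad 0\le k<L.$$

A route with $S=S_k$ is a *line of direction $k$*. There are $KL$ lines of each direction, and they are disjoint inside the grids.

### 3.1 A slowly changing cost

Write $\lambda_v(x)=1-x_{vv}$ for the load of vertex $v$. Let $R_a(x)$ be the sum of $x$ over all rising arcs leaving layer $a$. Define the affine function

$$\Phi_k(x)=2\sum_a\beta(a)R_a(x)-(2k-1)\Big(\sum_j\lambda_{v_j}(x)-\sum_j\lambda_{u_j}(x)\Big)+k^2\lambda_{u_0}(x), \tag{4}$$

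and denote its linear part by $\varphi_k\cdot x$.

**Lemma 2 (Cost certificate).** *The function $\Phi_k$ vanishes on the identity and on lines of direction $k$. On a route with rising set $S$ it is at least $|S\triangle S_k|$. On every permutation it is at least $-4L^2$. Moreover, $\|\varphi_k\|_\infty\le2L^2$, and for $k<L-1$,*

$$|(\varphi_{k+1}-\varphi_k)\cdot y|\le2\sum_j|y_{u_ju_j}|+2\sum_j|y_{v_jv_j}|+2L|y_{u_0u_0}|. \tag{5}$$

*Proof.* A route with entry height $j$ visits $j+1$ vertices $u_i$ and $j+|S|+1$ vertices $v_i$. Since $\sum_{a\in S_k}(2k-1-2\beta(a))=k^2$, its cost is

$$\sum_{a\in S}(2\beta(a)-2k+1)+k^2=\sum_{a\in S\triangle S_k}|2\beta(a)-2k+1|.$$

Each term on the right is a positive odd integer. On an arbitrary permutation, the first and last terms of (4) are nonnegative, and the middle term has absolute value at most $4L^2$. The remaining claims follow by reading off the coefficients in (4). □

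The right side of (5) involves only the return path. Its size does not grow with the number of grids, although the cost detects deviations in all of them.

### 3.2 Loads that faithful schedules cannot approximate

Call the $2KL^2$ grid vertices in layers $1,\dots,L$ *monitored*. Let $A$ be the incidence matrix with one row for each monitored vertex and one column for each of the $KL^2$ lines.

**Lemma 3 (Large singular values).** *At least $KL^2/(16\ell)=4\ell m$ eigenvalues of $A^TA$ are at least $L/4$.*

*Proof.* Consider two lines in the same grid with directions $k<k'$, and put $d=k'-k$. Their height difference is monotone. It changes exactly at the layers $a$ with $k\le\beta(a)<k'$. This range contains an aligned dyadic interval of length $2^i>d/4$, whose preimage under $\beta$ is a residue class modulo $L/2^i$. Hence the two lines share at most $4L/d$ grid vertices.

Each line has $L$ monitored vertices, and lines of one direction are disjoint there. The squared entries in any row of $A^TA$ therefore sum to at most

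$$L^2+2\sum_{d=1}^{L-1}\frac{4L}{d}\,L\le9\ell L^2.$$

Thus the eigenvalues have sum $KL^3$, and their squares have sum at most $9\ell KL^4$. Those below $L/4$ contribute at most $KL^3/4$ to the first sum. If $r$ others remain, Cauchy–Schwarz gives $(3KL^3/4)^2\le9r\ell KL^4$, as required. □

A *period* consists of $m$ dates, divided into consecutive phases $k=0,\dots,L-1$ of $WL$ dates each. A route used in phase $k$ has *deviation* $|S\triangle S_k|$, and the identity has deviation zero. Call a schedule for one period *faithful* if all its permutations are admissible and their total deviation is at most $m$. Its *load vector* counts the visits to each monitored vertex.

**Lemma 4 (An unattainable load).** *There is $\theta\in[0,1]^{KL^2}$ such that the load vector $f$ of every faithful schedule satisfies*

$$\frac{\|f-(W/K)A\theta\|_2}{\sqrt{2KL^2}}\ge\frac{W}{15000}. \tag{6}$$

*Proof.* Let $U$ be spanned by the eigenvectors of $A^TA$ with eigenvalues at least $L/4$. Write $r=\dim U$, and let $\Pi$ be the orthogonal projection onto $U$.

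To specify a faithful schedule, choose at each date either the identity or a grid and an entry height. Then choose at most $m$ deviations among the $mL$ pairs of a date and a layer. By Lemma 3, the number of choices is at most

$$(KL+1)^m(\mathrm eL)^m\le L^{4m}\le2^r.$$

For each resulting $f$, choose $\zeta_f\in U$ so that $A\zeta_f$ is the orthogonal projection of $(K/W)f$ onto $AU$.

The image of the unit cube under $\Pi$ has $r$-dimensional volume at least one. Indeed, this volume is the sum of the absolute maximal minors of an orthonormal basis matrix of $U$, and their squares sum to one by Cauchy–Binet. A ball of radius $\sqrt r/10$ in $U$ has volume at most $(\sqrt{2\pi\mathrm e}/10)^r<2^{-r}$. Hence some $\theta$ in the cube satisfies $\|\Pi\theta-\zeta_f\|_2\ge\sqrt r/10$ for every $f$.

Since $AU$ and $AU^\perp$ are orthogonal,

$$\|f-(W/K)A\theta\|_2\ge\frac WK\,\|A(\zeta_f-\Pi\theta)\|_2\ge\frac{\sqrt{Lr}}{1280\,\ell^2}.$$

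Divide by $\sqrt{2KL^2}$, and use $r\ge KL^2/(16\ell)$ and $W\le2L^{1/2}\ell^{-5/2}$. □

## 4 A polynomial lower bound

For positive weights $b$, write $\|y\|_b^2=\sum_eb_ey_e^2$.

**Theorem 5 (Polynomial lag with complete foresight).** *For every sufficiently large $n$, there are a sequence $x^1,x^2,\ldots\in P$ of period at most $n$ and positive weights $b$ with $\sum_eb_e=1$ that have the following property. For every schedule, there is a date $q\le n^4$ at which*

$$\|y^q\|_b\ge c_0\frac{n^{1/5}}{\log^{5/2}n}\qquad\text{and}\qquad\min_ey^q_e\le-c_0\frac{n^{1/5}}{\log^{5/2}n}. \tag{7}$$

*Proof.* Let $L$ be the largest power of two with $512L^{5/2}\le n$. Then $W$ has order $n^{1/5}/\log^{5/2}n$. Take $\theta$ from Lemma 4, and let $\pi_p$ be the permutation matrix of line $p$. At every date of phase $k$, use the plan

$$X_k=I+\frac1{KL}\sum_{p\text{ of direction }k}\theta_p(\pi_p-I). \tag{8}$$

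This is a convex combination of the identity and lines of direction $k$. Thus $X_k\in P$ and $\Phi_k(X_k)=0$. Over one period, these plans put the load $(W/K)A\theta$ on the monitored vertices. Repeat the period, and put $T=n^3m\le n^4$.

Consider four sets of entries:

- all $n^2$ entries;
- the single entry $(u_0,u_0)$;
- the $3L$ diagonal entries of the return path;
- the diagonal entries of the monitored vertices.

Let $b$ be the average of the uniform probability vectors on these sets. Put $D=W/40000$, and suppose that a schedule has $\|y^q\|_b\le D/2$ for all $q\le T$. On each of the four sets, the root mean square of $y^q$ is then at most $D$. In particular, $\|y^T\|_1\le n^2D$, and the right side of (5) is at most $8LD$ at every date.

Let $k(s)$ be the phase of date $s$. Summation by parts gives

$$\sum_{s=1}^T\Phi_{k(s)}(z^s)=\varphi_{k(T)}\cdot y^T+\sum_{s<T}(\varphi_{k(s)}-\varphi_{k(s+1)})\cdot y^s. \tag{9}$$

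The phase changes inside one period contribute at most $8L^2D$. The return from phase $L-1$ to phase $0$ contributes at most the same amount, by summing (5) over $k$. The right side of (9) is therefore at most $2n^2L^2D+16n^3L^2D$.

An inadmissible permutation uses an entry on which all the $x^s$ vanish. Hence at most $\|y^T\|_1\le n^2D$ dates are inadmissible. Each has cost at least $-4L^2$, so the total cost at admissible dates is at most $22n^3L^2D$.

Since $D\le n/2$, at least half of the $n^3$ periods contain only admissible permutations. Costs at admissible dates are nonnegative. One of these periods therefore has total cost at most

$$44L^2D\le WL^2=m.$$

By Lemma 2, the schedule is faithful in this period. Its load error is, up to sign, the difference of the monitored diagonal entries of $y^q$ at the two ends of the period. That difference has root mean square at most $2D=W/20000$, contradicting (6).

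Thus $\|y^q\|_b>W/80000$ for some $q\le T$. For the second inequality, put $d=-\min_ey^q_e$. Negative entries occur only on arcs and on the diagonal, so $\|y^q\|_2\le\|y^q\|_1\le8nd$. Every vertex has at most two outgoing arcs or at most one incoming arc. The zero row and column sums then give $|y^q_{vv}|\le2d$. All four root mean squares are at most $8d$, and hence $d\ge\|y^q\|_b/8$. □

Repetition makes the boundary term in (9) negligible per period. The schedule is left with $O(DL^2)$ deviations in a typical period, and it must share them among all $K$ grids.

The theorem also applies to the quadratic objective of [1]. Fix $t>0$, and let cohort $s$ minimize $c^s\cdot x+t\sum_eb_ex_e^2$ over $P$. The pooled objective after $q$ cohorts is

$$F^q(x)=\frac1q\sum_{s\le q}c^s\cdot x+t\sum_eb_ex_e^2.$$

When $\sum_eb_e=1$, its minimum over the grid $P\cap q^{-1}\mathbb Z^{n\times n}$ exceeds its minimum over $P$ by at most $t/(4q^2)$ [1, Proposition 6].

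**Corollary 6 (The value of reassignment).** *For every sufficiently large $n$ and every $t>0$, there are positive weights with $\sum_eb_e=1$ and periodic linear costs such that every schedule has a date $q\le n^4$ with*

$$F^q\Big(\frac1q\sum_{s\le q}z^s\Big)-\min_PF^q\ge c_0\,\frac{n^{2/5}}{\log^5n}\cdot\frac{t}{q^2}. \tag{10}$$

*Proof.* Take the data of Theorem 5, and set $c^s_e=-2tb_ex^s_e$. Cohort $s$ then has continuous optimum $x^s$. Up to a constant, $F^q(x)=t\|x-q^{-1}\sum_{s\le q}x^s\|_b^2$. The left side of (10) thus equals $t\|y^q\|_b^2/q^2$. □

## 5 A cube-root upper bound

In this section, entries are edges of the bipartite graph on rows and columns. The *cycle rank* of a graph is the dimension of its cycle space. In a graph without vertices of degree one, the edges split into *threads*. These are the components that are cycles, and the paths, possibly closed, whose ends have degree at least three and whose internal vertices have degree two. If the cycle rank is $\kappa$, there are at most $3\kappa$ threads. This follows by suppressing vertices of degree two and counting degrees.

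For a matrix $w$, let $H(w)$ be the graph of its entries outside $4\mathbb Z$.

**Lemma 7 (Extracting whole assignments).** *Let $\rho$ be a positive even integer, and let $w\ge0$ have all row and column sums equal to $2\rho$. If $H(w)$ has cycle rank at most $\rho/6$, then $w$ dominates entrywise a sum of $\rho$ permutation matrices.*

*Proof.* By the integral max-flow min-cut theorem and König's edge-coloring theorem, it suffices to prove

$$\sum_{e\in R\times S}\lfloor w_e\rfloor\ge\rho\delta,\qquad\delta=|R|+|S|-n, \tag{11}$$

for all sets $R$ of rows and $S$ of columns with $\delta\ge1$.

Consider the cut whose first side consists of the rows in $R$ and the columns outside $S$. Put $\chi_e=1$ on $R\times S$ and $\chi_e=-1$ on $R^c\times S^c$. These are the crossing edges, and the margins give $\sum\chi_ew_e=2\rho\delta$.

Every margin is a multiple of four. Thus $H(w)$ has no vertex of degree one, and consecutive entries on a thread sum to a multiple of four. Traverse a thread, counting $w_e$ positively from a row to a column and negatively in the other direction. This signed value is constant modulo four. It equals $\chi_ew_e$ when the thread leaves the first side of the cut, and $-\chi_ew_e$ when it enters that side.

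Pair consecutive crossings on each thread. Every pair $e,e'$ has

$$\sigma=\chi_ew_e+\chi_{e'}w_{e'}\in4\mathbb Z.$$

Its contribution to the left side of (11) is at least $3\sigma/4$. This is immediate for $\sigma\le0$. For $\sigma\ge4$, the contribution is at least $\sigma$ if only one sign is positive, and at least $\sigma-1$ if both are.

A crossing edge outside $H(w)$ is integral and contributes at least $3\chi_ew_e/4$. Each thread has at most one unpaired crossing, which contributes at least $3\chi_ew_e/4-1$. There are at most $\rho/2$ threads. The left side of (11) is therefore at least $3\rho\delta/2-\rho/2\ge\rho\delta$. □

**Lemma 8 (Many short cycles).** *Put $g=2\lceil\log_2(2n)\rceil$. A graph on $2n$ vertices with cycle rank $\kappa\ge1$ contains at least $\kappa/(2g)$ edge-disjoint cycles, each of length at most $2g(1+2n/\kappa)$.*

*Proof.* Repeatedly delete vertices of degree at most one. What remains has a cycle made of at most $g$ threads. Indeed, either some component is a cycle, or suppression gives a multigraph of minimum degree three, where breadth-first search finds such a cycle. Deleting it lowers the cycle rank by at most $g$. Repetition gives at least $\kappa/g$ edge-disjoint cycles. Their total length is at most $2n+\kappa$, so at least half have the stated length. □

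**Theorem 9 (Cube-root lag).** *Every sequence $x^1,\dots,x^T\in P$, known in advance, has a schedule with*

$$\max_{q\le T}\|y^q\|_\infty\le Cn^{1/3}\log^3(2nT). \tag{12}$$

*Proof.* Put $\Lambda=\log(2nT)$ and $\rho=2\lceil n^{1/3}\Lambda^2\rceil$. We may assume $T>\rho$, since the lag is always at most $T$. Append identity matrices to obtain $2^J$ blocks of $\rho$ dates, with $J\le C\Lambda$.

We attach a remainder $r_B\ge0$, with all margins $\rho$, to each dyadic interval $B$ of blocks. For a single block, it is the sum of the plans in that block. If $B$ has halves $B',B''$, we construct

$$r_{B'}+r_{B''}+u_B=Z_B+r_B, \tag{13}$$

where $Z_B$ is a sum of $\rho$ permutation matrices and $u_B$ has zero margins.

Treat all intervals of one length together, starting from $w_B=r_{B'}+r_{B''}$. Proceed in rounds. In each round, apply Lemma 8 to every $H(w_B)$ whose cycle rank exceeds $\rho/6$. The selected cycles have length at most

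$$h=2g(1+12n/\rho).$$

For a selected cycle, let $\gamma$ be its alternating sign matrix. Let $[-a,a']$ be the set of $\eta$ for which each entry of $w_B+\eta\gamma$ on the cycle stays between the two multiples of four adjacent to its present value. Then $a,a'>0$ and $a+a'\le4$. Moving to an endpoint adds

$$(\varepsilon-p)v,\qquad v=(a+a')\gamma,\quad p=\frac a{a+a'},\quad\varepsilon\in\{0,1\}.$$

List the cycles of all intervals in chronological order, and choose the endpoints by Lemma 1. Every prefix of these changes has sup norm at most $C\sqrt{h\Lambda}$.

The moves preserve margins and nonnegativity. They remove an edge of each selected cycle from $H(w_B)$ and add none. Since the cycles are edge-disjoint, each affected cycle rank falls by at least the fraction $1/(2g)$. The ranks start below $n^2$, so after $O(\log^2n)$ rounds all are at most $\rho/6$.

Let $u_B$ be the total change in $w_B$. Lemma 7 gives (13), and every chronological prefix of the $u_B$ at this level has sup norm at most

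$$E=C\log^2n\,\sqrt{h\Lambda}.$$

Use the permutations of $Z_B$ in the block that ends at the midpoint of $B$. This fills every block except the last, where we use the identity.

An initial segment of fewer than $2^J$ blocks is a union of at most $J$ maximal dyadic intervals. Sum (13) over all dyadic intervals of at least two blocks contained in the segment. The scheduled total minus the continuous total then consists of three parts:

- one prefix of the $u_B$ from each level;
- the negatives of at most $J$ remainders;
- at most $J$ matrices $Z_B$ from intervals that extend past the segment.

Its sup norm is at most $J(E+\rho)$. An incomplete or final block adds at most $\rho$. Finally,

$$E\le C\log^{5/2}n\,\sqrt\Lambda\,\big(1+n^{1/3}/\Lambda\big)\le Cn^{1/3}\Lambda^2,$$

which proves (12). □

Theorems 5 and 9 do not determine the exponent of $n$. Also, (12) depends on the horizon, so it does not replace the uniform bound of [4] for arbitrarily long sequences.

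## 6 A sharp exponent when few units move

The construction is essentially optimal in another parameter. Call a plan *$h$-mobile* if it is a convex combination of permutations that each move at most $h$ indices.

**Proposition 10 (Square-root law).** *Every sequence of $T$ $h$-mobile plans has a schedule with lag at most $C\sqrt h\log^{3/2}(2nT)$. For arbitrarily large $h$, there are such sequences, with $n$ and $T$ polynomial in $h$, for which every schedule has lag at least $c_0\sqrt h/\log^{5/2}h$.*

*Proof.* By Carathéodory's theorem, represent each plan by at most $n^2+1$ of the allowed permutations. Pair the terms within each plan. Replacing $a\pi+a'\pi'$ by $(a+a')\pi$ or by $(a+a')\pi'$ is a choice of the kind in Lemma 1. Its vector $(a+a')(\pi-\pi')$ has norm at most $2\sqrt h$. Make these choices for all dates together, at a prefix cost of $C\sqrt{h\log(2nT)}$. After $O(\log n)$ rounds, each date has a single permutation.

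For the lower bound, take $n=\lceil512L^{5/2}\rceil$ in Theorem 5. Every route has at most $h=4L+1$ vertices, so the plans (8) are $h$-mobile. The proof of that theorem gives lag at least a constant multiple of $W\ge L^{1/2}\ell^{-5/2}$. □

Taking $h=n$ gives the square-root bound mentioned in the introduction.

## A Identical cohorts

**Proposition A.1 (Classical halving).** *If $x^s=x$ for all $s\le T$, some schedule has lag at most $1+\frac12\lceil\log_2T\rceil$.*

*Proof.* Put $J=\lceil\log_2T\rceil$. Round $2^Jx$ to a nonnegative integer matrix with the same margins and entrywise error below one. In an integer matrix with even margins, the odd entries split into even cycles. Alternating on these cycles divides the matrix into two nonnegative integer matrices with equal margins whose entries differ by at most one.

Apply this division $J$ times, assigning the two parts to the two halves of the current time interval. The error at each new midpoint differs by at most $1/2$ from the average of the errors at the endpoints. □

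At horizon $n^4$ this bound is $O(\log n)$. The polynomial lag in Theorem 5 is therefore caused by the change of plans between cohorts.
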